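# On the Radius of Provable Minimal-Perturbation Estimates for Invariant Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brau, Rossolini, Biondi and Buttazzo estimate the minimal adversarial perturbation by a root search along the gradient. Their error bound holds in a tube around the classification boundary, and they propose to widen this tube by designing more regular models.

This paper determines how far that proposal can go for models that respect the symmetries of their data. We construct data in $\mathbb R^n$, with margin $\gamma$, on which every accurate permutation-invariant classifier has a stationary point within $O(\gamma/\sqrt n)$ of its boundary. No wider tube supports the error bound, whatever the architecture or the error factor. On the same data, a classifier that breaks the symmetry has a tube of radius $\Omega(\gamma)$. The same holds for sign changes. Conversely, for every group of signed coordinate permutations and all invariant data with margin $\gamma$, we construct an accurate invariant classifier with a tube of radius $\Omega(\gamma/\sqrt n)$. The worst-case radius under these symmetries is therefore $\Theta(\gamma/\sqrt n)$.

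**Index Terms:** Adversarial Robustness, Invariant Classifiers, Reach, Verification Methods

## 1 Introduction

The distance of an input from the classification boundary measures its robustness, but it is expensive to compute. Brau et al. [1] replace it with the distance to the boundary along the gradient direction. They show that the two agree within a factor $\rho\in(\sqrt2,2]$ in a tubular neighborhood of the boundary. The radius of this neighborhood is governed by the coefficient

$$\frac{\inf_{\Omega}\|\nabla f\|}{\sup_{\Omega}\|\nabla^2 f\|},\tag{1}$$

where $\Omega$ is a tube containing no stationary point of the classifier $f$. The radii they measure are small for some trained models. They therefore suggest designing models that make (1) large without losing accuracy.

Many models, such as those for sets and point clouds, are built to be invariant under a group acting on the input. For certificates based on upper bounds on the derivatives, this costs nothing. Averaging a classifier over the group preserves its Lipschitz bound, its Hessian bound and its smallest score margin on invariant data. Coefficient (1) also involves a *lower* bound on the gradient, which averaging can destroy.

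**This paper.** We show that the loss is unavoidable, and we find its exact order. Consider data with margin $\gamma$ that are invariant under all permutations of the $n$ coordinates, or under all sign changes. For each fixed $\rho>1$,

$$\inf_{\text{data}}\ \ \sup_{\text{accurate invariant }f}\ \big(\text{radius in which the error factor is at most }\rho\big)=\Theta\!\left(\frac{\gamma}{\sqrt n}\right).\tag{2}$$

The contributions are the following.

- For every group of signed coordinate permutations, we construct an invariant classifier with radius $\Omega(\gamma/\sqrt n)$. The constant does not depend on the group, the diameter of the data or the number of classes.
- We give data on which the radius and coefficient (1) are $O(\gamma/\sqrt n)$ for every accurate invariant classifier. Both are $\Omega(\gamma)$ for a non-invariant one.
- We show that approximate invariance does not remove the obstruction. On those data, a tube of unique projection of radius $\sigma_0\gg\gamma/\sqrt n$ forces a symmetry to change the label of an input at distance $\Omega(\sigma_0)$ from the boundary.

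Section 2 fixes the setting and reviews earlier work. Section 3 describes the construction. Section 4 analyzes it and proves the matching bound. Section 5 concludes.

## 2 Background and Related Works

### 2.1 Estimating the minimal perturbation

A binary classifier $f:\mathbb R^n\to\mathbb R$ predicts $\operatorname{sgn}f(x)$. Its boundary is $\mathcal B=\{f=0\}$. We write $d(x)=\operatorname{dist}(x,\mathcal B)$ and $\Omega_\sigma=\{d<\sigma\}$. Norms are Euclidean for vectors and spectral for matrices. The estimate of [1] is

$$t(x)=\min\Big\{t\ge0:\ f\Big(x-t\operatorname{sgn}(f(x))\tfrac{\nabla f(x)}{\|\nabla f(x)\|}\Big)=0\Big\}.$$

We set $t(x)=\infty$ if there is no root or if $\nabla f(x)=0$. The *validity radius* $\sigma(f,\rho)$ is the supremum of the $\sigma$ such that

$$d(x)\le t(x)\le\rho\,d(x)\qquad\text{for all }x\in\Omega_\sigma .\tag{3}$$

We write $\sigma_0$ for the reach of $\mathcal B$ [2], the radius of the widest tube in which nearest boundary points are unique. The radius provided in [1] never exceeds $\sigma_0$.

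### 2.2 Certificates by design

Separated data always admit an accurate Lipschitz classifier [3]. Singla and Feizi [4] obtain certificates from Hessian bounds and train networks to reduce those bounds. Neither approach requires a lower bound on the gradient.

In a follow-up to [1], Brau et al. [5] design networks whose gradient has unit norm almost everywhere. These networks are not smooth, so (1) does not apply to them.

### 2.3 Smooth separators

Lasry–Lions regularization [6], [7] bounds the Hessian in any dimension, but can leave stationary points on the boundary. Quantitative Sard theorems [8] remove such points, with constants that depend on the dimension. Azagra and Cepedello Boiso [9] separate closed subsets of a separable Hilbert space by smooth hypersurfaces, without a bound on the reach. A manifold that already has positive reach can be smoothed with almost no loss of reach [10].

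### 2.4 Invariant models

Permutation invariance underlies Deep Sets [11] and PointNet [12], and sign invariance is used for spectral features [13]. Shift invariance can reduce the margin of a model [14], and equivariance can limit what gradient descent learns [15]. Those results concern particular model classes or training methods.

Our obstruction uses Palais' principle of symmetric criticality [16]. The fact that symmetry can prevent transversality is classical [17].

### 2.5 This work

We quantify that failure in terms of the margin and the dimension, for all classifiers at once. To our knowledge, neither direction of (2) was known.

## 3 An Invariant Classifier via a Weighted Grid

A *dataset with margin $\gamma$* is a pair of nonempty compact sets $A_-,A_+\subset\mathbb R^n$ at distance at least $2\gamma$. A classifier is *accurate* if it is negative on $A_-$ and positive on $A_+$.

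Throughout, $G$ is a group of signed permutation matrices. Examples include cyclic shifts and flips of images, permutations of the elements of a set, and relabelings of a graph. A dataset is *invariant* if $G$ preserves both classes. A function is invariant if $f\circ\pi=f$ for all $\pi\in G$.

The construction starts from the bounded, 1-Lipschitz, invariant function

$$g_0(x)=\min\{\operatorname{dist}(x,A_-),2\gamma\}-\gamma .\tag{4}$$

We smooth it and add a periodic potential that moves its stationary points onto a grid. The grid is preserved by $G$ and its points are far apart, so each can then be treated separately.

### 3.1 Smoothing

For a bounded 1-Lipschitz function $\varphi$ and $s>0$, let

$$\varphi^s(x)=\sup_y\inf_z\Big[\varphi(z)+\frac{\|z-y\|^2}{4s}-\frac{\|y-x\|^2}{2s}\Big].$$

By the Lasry–Lions theorem [6], [7], $\varphi^s$ is 1-Lipschitz, lies within $s$ of $\varphi$, and has a $1/s$-Lipschitz gradient. Let $S_s\varphi$ be its convolution with a smooth radial probability density supported in $B(0,s)$.

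**Lemma 1 (Smoothing).** *The function $S_s\varphi$ is $C^\infty$ and 1-Lipschitz, with $|S_s\varphi-\varphi|\le2s$ and $\|\nabla^2S_s\varphi\|\le1/s$. It is invariant if $\varphi$ is. Moreover, if*

$$\varphi(x+tv)\ge\varphi(x)+bt\quad\text{whenever }t\ge0\text{ and }x,\,x+tv\in B(x_0,8s),$$

*then $v\cdot\nabla S_s\varphi(x_0)\ge b$.*

*Proof.* Only the last claim needs an argument. The extrema are attained with $\|y-x\|\le2s$ and $\|z-y\|\le4s$. Hence $S_s\varphi(x_0)$ depends only on the values of $\varphi$ within $7s$ of $x_0$, and it is nondecreasing in those values. The operator also commutes with translations and with adding constants. Thus $S_s\varphi(x_0+tv)\ge S_s\varphi(x_0)+bt$ for small $t\ge0$. ∎

Fix the absolute constants

$$r=2^{-17},\qquad \mu=r/320,\qquad C_0=6/\mu .$$

Given $\eta\in(0,1)$, rescale the input space so that

$$\eta\gamma=(C_0+1)\sqrt n .\tag{5}$$

In these units the grid is $\mathbb Z^n$. Let $g=\sqrt n\,S_sg_0$ with $s=2\sqrt n/\mu$. Then

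$$\|\nabla g\|\le\sqrt n,\qquad\|\nabla^2g\|\le\mu/2,\qquad|g-\sqrt n\,g_0|\le4n/\mu .\tag{6}$$

### 3.2 The grid potential

Let $u_i(x)=\operatorname{dist}(x_i,2\mathbb Z)\in[0,1]$. The potential is a rounded version of $a\cdot u(x)$, with weights $a\in[1,\infty)^n$.

Each weight must dominate the corresponding partial derivative of $g$, which can be as large as $\sqrt n$. Equal weights of that size would change $g$ by $n^{3/2}$, whereas (5) allows only $O(n)$. The weights must therefore vary, and the rounding has to work for weights of very different sizes.

Let $w:[0,1]\to[0,1]$ equal $1$ on $[0,\frac14]$, equal $0$ on $[\frac34,1]$, and be affine in between. Thus $w(t)+w(1-t)=1$. For $u\in[0,1]^n$, define

$$R(u,a)=\max\Big\{\sum_ia_iw(u_i)e_i-\tfrac12\|e\|^2:\ 0\le e_i\le u_i,\ \|e\|\le\tfrac1{16}\Big\},$$

$$\Phi(u,a)=a\cdot u-R(u,a)+R(\mathbf 1-u,a).\tag{7}$$

The two corrections round the kinks at the even and odd integers, respectively.

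### 3.3 Choice of the weights

Let $\tau:\mathbb R\to\mathbb R$ equal $k$ on $[k-\frac14,k+\frac14]$ for each integer $k$, and have slope 2 elsewhere. We apply it coordinatewise. For $q\in\mathbb R^n$, put $a_i(q)=1+8|q_i|$ and define

$$H(x,q)=g\Big(\tau(x)+\frac q\mu\Big)+\frac{\|q\|^2}{2\mu}+\Phi\big(u(x),a(q)\big),\qquad F(x)=\min_qH(x,q).\tag{8}$$

At a minimizer, $-q$ is coordinatewise close to the gradient of $g$ appearing in (8). This gives the weights the required size.

The function $\tau$ is odd, while $u_i$ and $a_i$ are even. Hence $H(\pi x,\pi q)=H(x,q)$ for $\pi\in G$, and $F$ is invariant. The final classifier is obtained by adjusting $F$ near the grid points and smoothing the distance from its sublevel set.

## 4 Bounding the Radius of the Tubular Neighborhood

### 4.1 Preliminaries

All binary classifiers below satisfy the three assumptions of [1].

**Assumption 1.** $f\in C^\infty(\mathbb R^n)$.

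**Assumption 2.** $f>0$ outside some ball.

**Assumption 3.** $\nabla f\ne0$ on $\mathcal B$.

Coefficient (1) is useful only together with the width of the tube on which it is computed. We combine the two in the *regularity radius*

$$\bar\sigma(f)=\sup\Big\{\sigma>0:\ \nabla f\neq 0\text{ on }\Omega_\sigma,\ \ \sigma\sup_{\Omega_\sigma}\|\nabla^2f\|\le\inf_{\Omega_\sigma}\|\nabla f\|\Big\}.$$

The next lemma is the estimate of [1] in the form that we need.

**Lemma 2 (Distance Estimation).** *We have $\sigma_0\ge\bar\sigma(f)$. For every $\rho>1$, we also have $\sigma(f,\rho)\ge\frac13\min\{1,\rho-1\}\,\bar\sigma(f)$.*

*Proof.* Let $\sigma<\bar\sigma(f)$. By [2, Thm. 4.18], $\sigma_0\ge\sigma$ if

$$|\nu\cdot(p'-p)|\le\|p'-p\|^2/(2\sigma)\quad\text{for all }p,p'\in\mathcal B,$$

where $\nu$ is the unit normal at $p$. This is trivial when $\|p'-p\|\ge2\sigma$. Otherwise the segment lies in $\Omega_\sigma$, and Taylor's formula gives the inequality.

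Now let $0<d=d(x)<\sigma/3$, and put $L=\|\nabla f(x)\|$. Assume $f(x)>0$, the other case being symmetric. The Hessian is bounded by $L/\sigma$ within $2d$ of $x$, so $f(x)\le Ld+Ld^2/(2\sigma)$. At distance $d+3d^2/\sigma\le2d$ along the search direction, the value of $f$ is at most

$$\frac{Ld^2}{\sigma}\Big(\frac12-3+2\Big)<0 .$$

Hence $t(x)\le(1+3d/\sigma)d$. ∎

### 4.2 A lower bound for every dataset

We first show that $F$ stays close to $g$ and that the selected weights are locally almost constant.

**Lemma 3 (Stability of the Weights).** *The function $F$ is continuous and $|F-g|\le n/\mu$. For each $x^0$ there is a point $q^0$ with the following properties for all $x\in B(x^0,1)$.*

1. *Every minimizer of $H(x,\cdot)$ belongs to $Q=\{q:\|q-q^0\|\le40\mu\}$.*
2. *Every $q\in Q$ satisfies $\|a(q)-a(q^0)\|\le r$ and $|\partial_ig(\tau(x)+q/\mu)|\le a_i(q)/8$ for all $i$.*

*Proof.* We have $0\le R(u,a)\le\min\{a\cdot u,\|a\|/16\}$, so $\Phi\ge0$. Also $\|\tau(x)-x\|\le\sqrt n/4$. By (6),

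$$H(x,q)\ge g(x)-\frac n4-\frac{\sqrt n\|q\|}\mu+\frac{\|q\|^2}{2\mu},\qquad H(x,0)\le g(x)+2n .$$

Hence the minimum exists and $|F-g|\le n/\mu$.

Consider

$$H_0(q)=g\Big(\tau(x^0)+\frac q\mu\Big)+\frac{\|q\|^2}{2\mu}+u(x^0)\cdot a(q).$$

By (6), this function is strongly convex with modulus $1/(2\mu)$. Let $q^0$ be its minimizer. The difference $H(x,\cdot)-H_0$ is a sum of three terms.

- The difference of the two $g$ terms is 1-Lipschitz in $q$, by (6).
- The term $(u(x)-u(x^0))\cdot a(q)$ is 8-Lipschitz.
- The term $\Phi-a\cdot u$ is 1-Lipschitz, since $R$ is $\frac1{16}$-Lipschitz in $a$.

A minimizer $q$ of $H(x,\cdot)$ therefore satisfies

$$\frac{\|q-q^0\|^2}{4\mu}\le H_0(q)-H_0(q^0)\le10\|q-q^0\|.$$

This proves the first property, and with it the continuity of $F$.

For $q\in Q$ we have $\|a(q)-a(q^0)\|\le320\mu=r$. Optimality of $q^0$ gives $|\partial_ig(\tau(x^0)+q^0/\mu)|\le|q^0_i|+8\mu$. Passing from $(x^0,q^0)$ to $(x,q)$ moves the argument of $g$ by at most 42, and so changes its gradient by at most $21\mu$. Thus

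$$|\partial_ig(\tau(x)+q/\mu)|\le|q_i|+69\mu\le a_i(q)/8 .\qquad∎$$

Next we compute the slopes of the potential. Given $(u,a)$, let $\lambda$ be the least number in $[1,\infty)$ for which the vector

$$e_i=\min\{u_i,\ a_iw(u_i)/\lambda\}\tag{9}$$

has norm at most $\frac1{16}$. Then $\lambda=1$ or $\|e\|=\frac1{16}$. Define $\lambda'$ and $e'$ in the same way from $(\mathbf 1-u,a)$.

**Lemma 4 (Slopes of the Potential).** *The vector (9) attains the maximum in $R(u,a)$. For fixed $a$, the function $\Phi$ is Lipschitz in $u$, and almost everywhere*

$$\frac{\partial\Phi}{\partial u_i}=\lambda e_i+\lambda'e_i'+a_i|w'(u_i)|(e_i+e_i').\tag{10}$$

*This equals $\lambda e_i$ if $u_i<\frac14$ and $\lambda'e'_i$ if $u_i>\frac34$. It lies in $[a_i,\frac54a_i]$ if $\frac1{16}<u_i<\frac{15}{16}$.*

*Proof.* For every $\ell\ge1$,

$$R(u,a)\le R_\ell(u,a):=\frac{\ell-1}{512}+\sum_i\max_{0\le y\le u_i}\Big(a_iw(u_i)y-\frac\ell2y^2\Big).$$

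For $\ell=\lambda$, the inner maxima are attained at (9), which is feasible. Since $(\lambda-1)(\|e\|^2-\frac1{256})=0$, equality holds. Thus $R=\min_\ell R_\ell$.

The functions $R_\ell$ are Lipschitz in $u$ uniformly in $\ell$, so $R$ is Lipschitz. At almost every $u$, both $R$ and the function $R_\lambda$ touching it from above are differentiable. At such a point

$$\partial R/\partial u_i=a_iw(u_i)-\lambda e_i+a_iw'(u_i)e_i .$$

Substituting in (7) and using $w(t)+w(1-t)=1$ gives (10).

If $u_i<\frac14$, then $e'_i=0$ and $w'(u_i)=0$. The case $u_i>\frac34$ is symmetric. If $\frac1{16}<u_i<\frac{15}{16}$, then $e_i<u_i$ and $e'_i<1-u_i$. By (9), $\lambda e_i+\lambda'e_i'=a_i$, and the last term of (10) is at most $a_i/4$. ∎

The multipliers $\lambda$ and $\lambda'$ can change by a large factor over a short distance, so the size of the gradient is not under control. Its direction, however, stays in a fixed cone.

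We call a function *$b$-monotone at $p$* if there is a unit vector $v$ such that, inside $B(p,b)$, the function is nondecreasing along every direction in $B(v,b)$.

**Lemma 5 (Cone Constraint).** *If $\operatorname{dist}(x^0,\mathbb Z^n)\ge\frac1{64}$, then $F$ is $\frac r4$-monotone at $x^0$.*

*Proof.* Take $q^0$ and $Q$ from Lemma 3, and put $a^0=a(q^0)$. We will find a vector $v$, with $0<\|v\|\le2$, such that

$$v\cdot\nabla_xH(x,q)\ge\tfrac r2\|\nabla_xH(x,q)\|\tag{11}$$

for every $q\in Q$ and almost every $x\in B(x^0,r)$.

This suffices. Each $H(\cdot,q)$ is Lipschitz, so it is nondecreasing in that ball along every direction within $r/2$ of $v$. The same then holds for $F=\min_{q\in Q}H(\cdot,q)$, and we normalize $v$.

The proof of (11) has three steps: (i) computing the gradient; (ii) choosing $v$; (iii) comparing the two.

*(i)* Split the coordinates into

$$I=\{i:u_i(x^0)<\tfrac18\},\qquad J=\{i:u_i(x^0)>\tfrac78\},$$

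and the set $M$ of the remaining ones. Put $m=\|a^0_M\|$. Thus $m=0$ if $M$ is empty, and $m\ge1$ otherwise.

For $i\in I\cup J$, let $k_i$ be the integer nearest to $x_i^0$, and set $z_i=x_i-k_i$ and $z^0_i=x^0_i-k_i$. Write $\operatorname{clip}(z;c)$ for the vector with entries $\operatorname{sgn}(z_i)\min\{|z_i|,c_i\}$. With $a=a(q)$, define

$$E=\operatorname{clip}(z_I;a_I/\lambda),\qquad E'=\operatorname{clip}(z_J;a_J/\lambda').$$

Up to signs, these are $e_I$ and $e'_J$. Since $\tau'(x_i)=0$ for $i\in I\cup J$, Lemma 4 gives

$$\nabla_IH=\lambda E,\qquad\nabla_JH=-\lambda'E'.$$

For $i\in M$, the sign $\epsilon_i=\partial u_i/\partial x_i$ is constant on the ball, and $\frac1{16}<u_i<\frac{15}{16}$. By Lemma 3, the $g$ term contributes at most $a_i/4$ in absolute value to $\partial_iH$. Hence

$$\epsilon_i\partial_iH\in[\tfrac34a_i,\tfrac32a_i]\subset[\tfrac12a_i^0,2a_i^0].$$

With $Z=\lambda+\lambda'+m$, it follows that $\|\nabla_xH\|\le2Z$.

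*(ii)* Choose $\theta\ge0$ so that $V=\operatorname{clip}(z^0_I;\theta a^0_I)$ has norm $\min\{\frac1{16},\|z_I^0\|\}$. Define $V'$ likewise on $J$. Set

$$v_I=V,\qquad v_J=-V',\qquad v_i=\epsilon_ia_i^0/m\quad(i\in M).$$

This vector does not depend on $x$ or $q$, and $\|v\|\le2$.

Let $\tilde E=\operatorname{clip}(z_I^0;a_I^0/\lambda)$. Since $\lambda\ge1$, we have $\|E-\tilde E\|\le2r$. The vectors $\tilde E$ and $V$ clip the same vector at proportional thresholds. They therefore have compatible signs, and one dominates the other in absolute value in every coordinate. Hence

$$\tilde E\cdot V\ge\min\{\|\tilde E\|,\|V\|\}^2 .$$

Both norms are at least $\|E\|-2r$, because $\|E\|\le\min\{\frac1{16},\|z_I\|\}$. Consequently,

$$E\cdot V\ge(\|E\|-2r)_+^2-\tfrac{2r}{16}\ge\|E\|^2-r .$$

The same bound holds for $E'\cdot V'$. Therefore

$$v\cdot\nabla_xH\ge W-rZ,\qquad W:=\lambda\|E\|^2+\lambda'\|E'\|^2+\tfrac m2 .\tag{12}$$

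*(iii)* Suppose $\lambda>1$. Then $\|e\|=\frac1{16}$. Moreover $e_J=0$ and $\lambda\|e_M\|\le\|a_M\|\le2m$, so

$$\frac\lambda{256}=\lambda\|E\|^2+\lambda\|e_M\|^2\le\lambda\|E\|^2+\frac m8\le W .$$

Similarly, $\lambda'>1$ implies $\lambda'/256\le W$.

Next, $W\ge2^{-14}$ in all cases. This is clear if $\lambda>1$, if $\lambda'>1$, or if $M$ is nonempty. In the remaining case $E=z_I$ and $E'=z_J$, so

$$W\ge\operatorname{dist}(x,\mathbb Z^n)^2\ge(\tfrac1{64}-r)^2\ge 2^{-14}.$$

Thus $\lambda,\lambda'\le2^{14}W$ and $m\le2W$, which gives $Z\le2^{16}W$. By (12), $v\cdot\nabla_xH\ge rZ>0$. This proves both $v\ne0$ and (11). ∎

It remains to treat the grid points. Near each of them, the weights have no effect on the shape of $F$.

**Lemma 6 (Grid Points).** *There are an absolute constant $b\in(0,\frac1{64}]$ and a continuous invariant function $\tilde F$ such that $|\tilde F-F|\le1$ and $\tilde F$ is $b$-monotone at each of its zeros.*

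*Proof.* Let $k\in\mathbb Z^n$, with even coordinates $I$ and odd coordinates $J$. Let $x=k+z$ with $\|z\|\le\frac1{16}$. Then $\tau(x)=k$ and $\lambda=\lambda'=1$. The vector $e$ equals $|z_i|$ on $I$ and vanishes on $J$, and the reverse holds for $e'$. By (7),

$$\Phi=\sum_{i\in J}a_i+\tfrac12\|z_I\|^2-\tfrac12\|z_J\|^2 .$$

Hence

$$F(k+z)=F(k)+\tfrac12\|z_I\|^2-\tfrac12\|z_J\|^2 .$$

Fix a smooth radial cutoff $0\le\chi\le1$, equal to 1 on $B(0,\frac1{64})$ and supported in $B(0,\frac1{32})$, with a profile independent of $n$. Choose an absolute $\delta\in(0,\frac12]$ such that $\|\nabla^2(2\delta\chi)\|\le\frac12$. Define

$$\tilde F(x)=F(x)+2\delta\sum_{k\in\mathbb Z^n:\ |F(k)|<\delta}\chi(x-k).$$

This function is invariant, and $|\tilde F(k)|\ge\delta$ at every grid point.

On $B(k,\frac1{16})$ we have

$$\|\nabla^2\tilde F\|\le\tfrac32,\qquad \tfrac12\|z\|\le\|\nabla\tilde F\|\le\tfrac32\|z\|.$$

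Any zero in that ball thus has $\|z\|\ge\sqrt\delta$, and its gradient has norm at least $\sqrt\delta/2$.

Take $b=\min\{r/4,\sqrt\delta/10\}$. At a zero within $\frac3{64}$ of the grid, these bounds show that $\tilde F$ is $b$-monotone in the direction of its gradient. At any other zero $p$, we have $\tilde F=F$ on $B(p,b)$, and Lemma 5 applies. ∎

We can now replace $\tilde F$ by a function whose derivatives are bounded by absolute constants.

**Theorem 1 (Invariant Classifiers of Radius $\gamma/\sqrt n$).** *There is an absolute constant $c>0$ with the following property. Let $G$ be a group of signed permutations of $\mathbb R^n$, let $(A_-,A_+)$ be an invariant dataset with margin $\gamma$, and let $\eta\in(0,1)$. Then there is an invariant classifier $f$, satisfying Assumptions 1–3, that has the correct sign within distance $(1-\eta)\gamma$ of each class and satisfies*

$$\bar\sigma(f)\ge c\,\frac{\eta\gamma}{\sqrt n}.$$

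*Proof.* Work in the units (5), and let $U=\{\tilde F\le0\}$. By (6) and Lemmas 3 and 6, $|\tilde F-\sqrt n\,g_0|\le C_0n$. Hence

$$\{g_0\le-C_0\sqrt n\}\subset U\subset\{g_0\le C_0\sqrt n\}.\tag{13}$$

Define the invariant functions

$$\varphi=\min\{1,\operatorname{dist}(\cdot,U)\}-\frac b8,\qquad f=S_s\varphi,\qquad s=\frac b{1000}.$$

Then $f<0$ on $U$, and $f>0$ at distance at least 1 from $U$.

Points within $(1-\eta)\gamma$ of $A_-$ have $g_0\le-\eta\gamma$, so they lie in $U$. Points within $(1-\eta)\gamma$ of $A_+$, and points outside a large ball, have $g_0\ge\eta\gamma$. By (5) and (13), they are at distance at least 1 from $U$. This proves the claim about signs and Assumption 2.

We now show that

$$|f(x_0)|\le b/20\quad\Longrightarrow\quad\|\nabla f(x_0)\|\ge b.\tag{14}$$

Such a point satisfies $\frac b{16}\le\operatorname{dist}(x_0,U)\le\frac{3b}{16}$. Let $p$ be a nearest point of $U$. It is a zero of $\tilde F$, so Lemma 6 provides a unit vector $v$.

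Take $x$ and $x+tv$ in $B(x_0,\frac b{64})$, with $t>0$. The ball $B(x,\operatorname{dist}(x,U))$ lies in $B(p,\frac b2)$, and $\tilde F>0$ on it. Its translates by $tv'$, for $v'\in B(v,b)$, remain in $B(p,b)$. By monotonicity, $\tilde F>0$ on all of them. Their union is the ball with center $x+tv$ and radius $\operatorname{dist}(x,U)+bt$. Thus $\varphi(x+tv)\ge\varphi(x)+bt$, and Lemma 1 gives (14).

Since $f$ is 1-Lipschitz, (14) applies throughout $\Omega_{b/20}$. Also $\|\nabla^2f\|\le1000/b$. Hence $\bar\sigma(f)\ge b^2/1000$. Undoing the rescaling (5) completes the proof. ∎

### 4.3 A matching upper bound

The obstruction comes from the subspaces fixed by subgroups of $G$. If $P$ is such a subspace and $f$ is invariant, then

$$x\in P\quad\Longrightarrow\quad\nabla f(x)\in P,\tag{15}$$

because the subgroup fixes $\nabla f(x)$. A local maximum of $f$ on $P$ is therefore stationary in all of $\mathbb R^n$ [16]. We apply this to a long sequence of fixed subspaces, each close to the next.

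A *ladder of step $h$* is a sequence of levels $0,1,\dots,L$. Each level is a finite $G$-invariant family of fixed subspaces of subgroups of $G$. We require the following for each $P$ of level $j\ge1$: for all $p,\nu\in P$ with $\|p\|\le2$ and $\|\nu\|=1$, some subspace $P'$ of level $j-1$ lies within $h$ of both $p$ and $\nu$.

Let $D_j$ be the set of points of norm at most 3 in the subspaces of level $j$. Define

$$A_-=D_0\ \cup\ \Big\{x\in\bigcup_jD_j:\ \|x\|\ge2\Big\}.\tag{16}$$

**Lemma 7 (Ladders).** *Let $n\ge10^4$, and let $G$ be the group of all coordinate permutations or the group of all sign changes. There are a ladder of step $h=6/\sqrt n$ and a nonempty finite invariant set $A_+\subset D_L$ such that $(A_-,A_+)$ has margin $\frac13$. Moreover, $|x_1|\le\frac1{15}$ on the dataset.*

*Proof.* *Permutations.* For $T\subset\{1,\dots,n\}$, let $\xi_T=\mathbf 1_T/\sqrt{|T|}$ and $P_T=\operatorname{span}(\xi_T,\xi_{T^c})$. This is the fixed subspace of the permutations that preserve $T$. Level $j$ consists of the planes with $|T|=\lfloor n/2\rfloor-j$, down to $|T|=k:=\lfloor n/4\rfloor$.

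Moving one index into $T$ changes each of $\xi_T$ and $\xi_{T^c}$ by at most $1/\sqrt k$. Every $x\in P_T$ is therefore within $\sqrt{2/k}\,\|x\|\le3\|x\|/\sqrt n$ of the new plane. This is the ladder property.

Let $A_+=\{\xi_T:|T|=k\}$. The projection of such a vector on a plane of level 0 has squared norm at most $k/\lfloor n/2\rfloor\le\frac12$. Hence $\operatorname{dist}(A_-,A_+)\ge1/\sqrt2>\frac23$. On the dataset, $|x_1|\le3/\sqrt k\le\frac1{15}$.

*Sign changes.* Level $j$ consists of the coordinate subspaces of $\{x_1=0\}$ of dimension $\lfloor(n-1)/2\rfloor+j$, up to dimension $n-1$. In a subspace of level $j\ge1$, some coordinate satisfies $p_i^2+\nu_i^2\le10/(n-1)\le h^2$. Dropping that coordinate gives $P'$.

Let $A_+$ consist of the vectors with $x_1=0$ and $|x_i|=1/\sqrt{n-1}$ for $i\ge2$. Again $\operatorname{dist}(A_-,A_+)\ge1/\sqrt2$. ∎

For permutations, the data are two-tone images. The positive class consists of normalized binary images with a quarter of their pixels lit.

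An accurate classifier is positive somewhere on $D_L$ and negative on all of $D_0$. The next lemma examines the first level on which it is positive.

**Lemma 8 (Forced Stationary Point).** *Let $\varphi$ be continuous, invariant, negative on $A_-$ and positive on $A_+$. Let $j$ be the least level with $\max_{D_j}\varphi>0$, and let $x^*$ attain that maximum. Then $j\ge1$, and $\varphi\le0$ at some point within $h$ of $x^*$. If $\varphi$ is differentiable at $x^*$, then $\nabla\varphi(x^*)=0$.*

*Proof.* By (16), $j\ge1$ and $\|x^*\|<2$. Let $P$ be a subspace of level $j$ containing $x^*$. The ladder property gives a subspace $P'$ such that the projection of $x^*$ on $P'$ is within $h$ of $x^*$. This projection lies in $D_{j-1}$, where $\varphi\le0$.

Finally, $x^*$ is a local maximum of $\varphi$ on $P$, so the gradient is orthogonal to $P$. By (15), it also belongs to $P$. ∎

To cover models that are only approximately invariant, define the *invariance defect*

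$$\Delta(f)=\sup\{d(x):\ \operatorname{sgn}f(\pi x)\ne\operatorname{sgn}f(x)\text{ for some }\pi\in G\},$$

with $\sup\emptyset=0$. It vanishes whenever the predicted labels are invariant, even if the scores are not.

**Theorem 2 (Cost of Invariance).** *Let $n\ge10^4$ and $\gamma>0$, and put $h=18\gamma/\sqrt n$. Let $G$ be the group of all coordinate permutations or of all sign changes. There is an invariant dataset with margin $\gamma$, contained in the closed ball of radius $9\gamma$, with the following properties.*

1. *Every accurate invariant classifier has a stationary point $x^*$ with $0<d(x^*)\le h$. Hence $\sigma(f,\rho)\le h$ for every $\rho$.*
2. *Every accurate invariant classifier satisfies $\inf_{\mathcal B}\|\nabla f\|\le20h\,\sup_{\mathcal B}\|\nabla^2f\|$. Hence coefficient (1) is at most $20h$ on every tube, however thin.*
3. *Every accurate classifier satisfies $\sigma_0\le11\,(h+\Delta(f))$.*
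4. *Some accurate classifier satisfies $\bar\sigma(f)\ge\gamma/5$.*

*Proof.* By scaling, take $\gamma=\frac13$ and the dataset of Lemma 7. Then $h=6/\sqrt n\le0.06$.

*Part 1.* Apply Lemma 8 to $f$.

*Part 2.* Suppose the inequality fails. Then all principal curvatures of $\mathcal B$ are at most $1/(20h)$ in absolute value.

Take $j$ and $x^*\in P$ from Lemma 8. Since $f$ is negative on the sphere of radius 2 in $P$, there is $p\in\mathcal B\cap P$ with $\|p\|<2$. By (15), the unit normal $\nu$ at $p$ lies in $P$. Let $P'$ be given by the ladder property, and let $p'$ and $\nu'$ be the projections of $p$ and $\nu$ on it.

We use the standard graph property of closed hypersurfaces with bounded curvature. Here it says that $\mathcal B$ contains a graph over the tangent ball of radius $10h$ at $p$, of height at most $\|y\|^2/(20h)$ in absolute value over a point $y$.

Consider the segment $p'+t\nu'$ with $|t|\le3h$, in coordinates centered at $p$. Its tangential component has norm at most $h+3h^2\le2h$, and there the graph has height at most $h/5$. Its normal components at the two ends have opposite signs and size at least $3h(1-h^2)-h>h$.

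The segment therefore meets $\mathcal B$ at a point of $P'$ of norm less than 3. By (15) and Assumption 3, the gradient at that point is a nonzero vector of $P'$. So $f$ is positive somewhere on $D_{j-1}$, contradicting the choice of $j$.

*Part 3.* Write $\Delta=\Delta(f)$ and suppose $\sigma_0>11(h+\Delta)$. Let $\psi=\operatorname{sgn}(f)\,d$ be the signed distance. On $\{|\psi|<\sigma_0\}$ it is smooth, with $\|\nabla^2\psi\|\le1/(\sigma_0-|\psi|)$. Also $\psi(p+t\nu(p))=t$ for $p\in\mathcal B$ and $|t|<\sigma_0$, where $\nu=\nabla f/\|\nabla f\|$.

We first claim that

$$|\psi\circ\pi-\psi|\le\Delta\qquad\text{for all }\pi\in G.\tag{17}$$

If $\psi(x)>\Delta$, then $\pi$ maps $B(x,\psi(x)-\Delta)$ into $\{f>0\}$. Hence $\psi(\pi x)\ge\psi(x)-\Delta$.

If $\psi(x)\le\Delta$, write $x=p+\psi(x)\nu(p)$, where $p$ is a nearest boundary point. Take $x'=p+t\nu(p)$ with $\Delta<t<\sigma_0$. By the previous case,

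$$\psi(\pi x)\ge\psi(\pi x')-\|x-x'\|\ge(t-\Delta)-(t-\psi(x))=\psi(x)-\Delta .$$

Applying this bound to $\pi^{-1}$ as well proves (17).

Let $\bar\psi$ be the average of $\psi\circ\pi$ over $G$. It is invariant and 1-Lipschitz, has the correct signs on the data, and lies within $\Delta$ of $\psi$. Lemma 8 gives a point $x^*$ with $0<\bar\psi(x^*)\le h$, so $|\psi(x^*)|\le h+\Delta$.

Follow the direction $\nabla\psi(x^*)$ from $x^*$ for a length $\sigma_0/4$. On this segment,

$$|\psi\circ\pi|\le h+2\Delta+\sigma_0/4<\sigma_0/2\quad\text{for every }\pi\in G.$$

Thus $\bar\psi$ is smooth near the segment, with Hessian bounded by $2/\sigma_0$. Since $\nabla\bar\psi(x^*)=0$, it increases along the segment by at most $\sigma_0/16$.

On the other hand, $\psi$ increases by exactly $\sigma_0/4$. So $\bar\psi$ increases by at least $\sigma_0/4-2\Delta>3\sigma_0/44>\sigma_0/16$, a contradiction.

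*Part 4.* We break the symmetry by tilting along the first coordinate. With $g_0$ as in (4), let

$$\zeta(x)=\frac{\|x\|^2}{2000\gamma}-x_1,\qquad f=S_{\gamma/8}\,g_0+3\zeta .$$

On $A_\pm$ we have $g_0=\pm\gamma$, and smoothing changes this by at most $\gamma/4$. On the data we also have $\|x\|\le9\gamma$ and $|x_1|\le\gamma/5$, so $|3\zeta|<3\gamma/4$. Hence $f$ is accurate. It is also positive outside a ball.

On $\mathcal B$ we have $|\zeta|\le\gamma$. Since $\|\nabla\zeta\|^2=1+\zeta/(500\gamma)$ and $\|\nabla^2\zeta\|=1/(1000\gamma)$, it follows that $\|\nabla\zeta\|\ge0.99$ on $\Omega_\gamma$. There $\|\nabla f\|\ge1.9$ and $\|\nabla^2f\|\le9/\gamma$, so $\bar\sigma(f)\ge\gamma/5$. ∎

Theorem 1 with $\eta=\frac12$, Lemma 2 and Theorem 2 together give (2).

**Corollary 1.** *Let $G$ and $n$ be as in Theorem 2, and let $\rho>1$. Then*

$$\frac c6\min\{1,\rho-1\}\frac{\gamma}{\sqrt n}\ \le\ \inf_{(A_-,A_+)}\ \sup_f\ \sigma(f,\rho)\ \le\ \frac{18\gamma}{\sqrt n}.$$

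*The infimum is over invariant datasets with margin $\gamma$, and the supremum is over accurate invariant classifiers.*

**Observation 1 (Point clouds).** Let $G$ permute $N\ge10^4$ points of $\mathbb R^k$. In Lemma 7, replace $P_T$ by $P_T\otimes\mathbb R^k$, and replace the positive examples $\xi_T$ by $\xi_T\otimes v$ for a fixed unit vector $v$. The same computation gives a ladder of step $6/\sqrt N$. Theorem 1 applies with $n=Nk$. For fixed $k$, the worst-case radius is thus $\Theta(\gamma/\sqrt N)$.

**Observation 2 (Equivariant training).** Theorem 2 does not require an invariant architecture. Any deterministic training procedure that commutes with coordinate permutations returns an invariant classifier on invariant data, so it is subject to the same bound.

### 4.4 Multi-class classifiers

The closest-boundary strategy of [1] applies the binary estimate to each difference $f_l-f_j$. All these differences can be made regular at once.

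**Corollary 2.** *Let $A_1,\dots,A_C$ be nonempty compact invariant sets at mutual distance at least $2\gamma$, and let $\eta\in(0,1)$. There are invariant scores $f_1,\dots,f_C$ that predict $l$ within distance $(1-\eta)\gamma$ of $A_l$ and satisfy*

$$\bar\sigma(f_j-f_l)\ge c'\eta\gamma/\sqrt n\qquad\text{for all }j<l.$$

*The constant $c'>0$ is absolute.*

*Proof.* Work in the units (5). Let $f^{(l)}$ be the function built in Theorem 1 with $A_-=A_l$ and $A_+=\bigcup_{j\ne l}A_j$. Set $f_l=-\Lambda^lf^{(l)}$ with $\Lambda=100/b$. Near $A_l$, only $f_l$ is positive.

For $j<l$,

$$\Lambda^{-l}(f_j-f_l)=f^{(l)}-\Lambda^{j-l}f^{(j)}.$$

Since $|f^{(j)}|\le2$, we have $|f^{(l)}|\le b/25$ within distance $b/50$ of the zero set of this function. By (14), its gradient has norm at least $b/2$ there. Its Hessian is bounded by $2000/b$. Multiplying a function by a positive constant does not change $\bar\sigma$, so $\bar\sigma(f_j-f_l)\ge b^2/4000$. Rescaling gives the claim. ∎

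## 5 Conclusions

For classifiers invariant under permutations or sign changes, the best worst-case radius for the estimate of [1] is $\Theta(\gamma/\sqrt n)$. No other group of signed coordinate permutations is worse. On the extremal data, giving up invariance gains a factor of order $\sqrt n$.

The upper bound concerns a guarantee that holds at every point of the tube. It does not say that typical inputs are estimated poorly. The construction is an existence result, with a small unoptimized constant and no bound on the size of a network that approximates it.

Two questions remain. First, we have not determined the optimal radius for smaller groups such as cyclic shifts, where Theorem 1 may not be tight. Second, the construction needs a cubic grid preserved by the group. We do not know whether a radius of order $\gamma/\sqrt n$ can be attained for every compact group of rotations and reflections.
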